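\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Msg}{\mathrm{Msg}}
\newcommand{\Elim}{\mathrm{Elim}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Audit Cheaply, Buy Rarely: The Message Complexity of Federated Multi-Player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a federated multi-player bandit, $M$ players face the same $N$ arms for $T$ rounds and communicate through a server. With unlimited communication their group regret is $O(\sum_{k:\Delta_k>0}\log T/\Delta_k)$, where $\Delta_k$ is the gap of arm $k$. A long line of work has reduced the communication used to reach this regret. We determine the optimal amount. If $M$ exceeds a constant and $T\ge(MN)^3$, then
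\[
\Theta\big(M\min\{\log M,\ \log N,\ \sqrt{\log T}\}\big)
\]
expected messages are necessary and sufficient in the worst case. Our algorithm, Audit-and-Buy, gives each player a $1/M$ share of the expected regret. It also adapts to the smallest positive gap $\Delta_{\min}$: it sends $O(M\sqrt{\log(2/\Delta_{\min})})$ messages, against the earlier $O(NM\log(1/\Delta_{\min}))$. The lower bound allows messages of any length at adaptively chosen times. When $M\ge\lceil\ln T\rceil^2$, it holds for purchases from the server alone, even if sharing is free.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $N$ arms and observes a random reward. Its regret over $T$ rounds can be kept to $O(H)$, where $H$ is the sum of $\log T/\Delta_k$ over the sub-optimal arms \cite{auer}. This order cannot be improved in general \cite{lai}.

Suppose that $M$ players face the same arms, as the customers of one platform do. If they learn separately, each pays $H$. If they pool all observations, the group pays $H$ once. Pooling takes communication, however, and communication has a price. Pavamana and Singh \cite{ps} recently made the price explicit by charging $B$ for each purchase of information from the server. Their Buying-UCB algorithm has group pulling regret of order $\min\{M,B+1\}H$ and makes $O(\log T)$ purchases per player. They leave its individual regret open.

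Their work and its predecessors lead to a basic question: \emph{how many messages do the players need in order to learn as well as if they shared everything?} We answer it up to constant factors. The number per player is the least of $\log M$, $\log N$ and $\sqrt{\log T}$.

\subsection{Related Work}

Table~\ref{tab} lists the closest upper bounds. DEMAB \cite{demab} synchronizes the players after each phase of an elimination algorithm. DPE2 \cite{dpe} lets a leader explore while the others follow. UCB-TCOM \cite{tcom} and DoE-bandit \cite{doe} (see also \cite{ton}) achieve optimal individual regret as well. All these communication bounds grow without limit as the horizon grows or the gaps shrink, even for two arms.

\begin{table}[t]
\caption{Leading terms of regret and communication. The rows for DPE2 and UCB-TCOM follow \cite{doe}. See Remark~\ref{rem:size} for message sizes.}
\label{tab}
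\centering
\scriptsize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{lll}
\hline
Algorithm & Group regret & Communication\\
\hline
Buying-UCB \cite{ps} & $\min\{M,B{+}1\}H$ & $M\log T$ purchases, $MT$ uploads\\
DEMAB \cite{demab} & $H$ & $M\log T$\\
DPE2 \cite{dpe} & $H$ & $N^2M^2\Delta_{\min}^{-2}$\\
UCB-TCOM \cite{tcom} & $H$ & $NM\log\log T$\\
DoE-bandit \cite{doe} & $H$ & $NM\log(1/\Delta_{\min})$\\
This paper (tight) & $H$ & $M\min\{\log M,\log N,\sqrt{\log T}\}$\\
\hline
\end{tabular}
\end{table}

Less is known about lower bounds. Wang et al.\ \cite{demab} show that $\Omega(M)$ communication is needed to improve on the worst-case regret of independent players. Karpov and Zhang \cite{kz} bound the number of global communication rounds when each round is scheduled at the preceding one. Their bound does not cover protocols in which a few players talk and the rest rely on silence. Liu et al.\ \cite{liu} show that one round suffices if the instance is fixed and $T\to\infty$. We ask for a guarantee on all instances at a given horizon.

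Our proofs use several known ideas. These are phased elimination \cite{evendar}, the division into leader and followers \cite{dpe}, repeated thresholding to find sparse signals \cite{malloy}, and sub-sampling when good arms are plentiful \cite{zhu,zhao}. We also reuse one random draw to keep a decision stable, as in \cite{kv}. The lower bound joins the change of measure of \cite{lai} to the rectangle property of communication protocols \cite{kn}.

\paragraph{Our Contributions}
\begin{enumerate}
\item We give an algorithm, Audit-and-Buy, in which each player has expected pulling regret $O(H/M+\log(N\log T))$, whatever the price $B$.
\item We show that it sends
\[
O\big(M\min\{\log M,\log N,\sqrt{\log(2/\Delta)}\}\big)
\]
messages in expectation, where $\Delta=\max\{\Delta_{\min},1/T\}$. Uploads and purchases are both counted.
\item We prove a lower bound for arbitrary protocols that matches the worst case of this bound in $M$, $N$ and $T$ simultaneously.
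\end{enumerate}

\paragraph{Organization of the Paper}
Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:results} states the guarantees and the lower bound, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{System Model}
\label{sec:model}

There are $M\ge2$ players, $N\ge2$ arms, a server, and a known horizon $T\ge MN$. In round $t$, player $p$ pulls an arm $A_p(t)$ and privately observes a reward. Rewards lie in $[0,1]$ and are independent across pulls. The distribution of arm $k$ is the same for all players and has mean $\mu_k$. Let $\Delta_k=\max_i\mu_i-\mu_k$. Several arms may be optimal. We write $\Delta_{\min}$ for the smallest positive gap, and set it to $1$ if there is none.

At the start of each round, the players may exchange finitely many messages with the server. A message to the server is an \emph{upload}. A message from the server to one player is a \emph{purchase} and costs that player $B$. Let $\Msg$ be the total number of messages of both kinds. The behavior of each party is a function of the round number, its own observations, the messages it has received, and a common random seed.

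As in \cite{ps}, the price of a message does not depend on its length. Our model differs from theirs in three ways. A message may have any content, players need not upload after every pull, and there is no free broadcast of pull counts. Such a broadcast would itself be a communication channel.

The individual and group pulling regrets are
\[
R_p^{\mathrm{pull}}=\sum_{t=1}^T\Delta_{A_p(t)},\qquad
R_{\mathrm{group}}^{\mathrm{pull}}=\sum_{p=1}^M R_p^{\mathrm{pull}}.
\]
The buying cost $R_p^{\mathrm{buy}}$ is $B$ times the number of purchases of player $p$. Put
\[
L=\lceil\ln T\rceil,\qquad H=\sum_{k:\Delta_k>0}\frac{L}{\Delta_k}.
\]

\begin{definition}
For $\rho\ge1$, a protocol is \emph{$\rho$-efficient} if on every instance
\[
\E[R_{\mathrm{group}}^{\mathrm{pull}}]\le\rho\,\big(H+M\ln(NL)\big).
\]
\end{definition}

An additive term of order at least $M$ is unavoidable, because of the first round. Throughout, $C$ denotes an absolute constant that may change from line to line. The constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute.

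\section{An Audit-based Algorithm}
\label{sec:alg}

The players are relabeled uniformly at random, and the first becomes the \emph{captain}. The captain makes all decisions and reaches the others through the server. The algorithm proceeds in levels $r=1,\dots,\bar r$, where $\bar r=\lceil\log_2T\rceil$. Level $r$ concerns gaps of order $\eps_r=2^{-r}$.

A reliable comparison of the arms at one level occupies all players and costs $\Theta(M)$ messages. We postpone this work until it is needed. At each level the captain only \emph{audits} the arms currently recommended. If one of them is good, the audit costs $O(M/L)$ expected messages. The full comparison takes place when an audit raises an alarm.

\subsection{Arm Pulling Decisions}

The captain draws one uniformly random order $\pi$ of the arms. The words ``first'' and ``precedes'' always refer to $\pi$. All players hold a common set of recommended arms, the \emph{menu}. The initial menu consists of the first $\lceil N/M\rceil$ arms. Every later menu is a single arm.

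A player with no assigned pull is \emph{idle}. In its idle rounds it runs UCB1 \cite{auer} on the menu, using only its own idle observations. These observations serve no other purpose.

\subsection{Data Collection}

A \emph{batch} is a list of $W$ pulls together with an \emph{intensity} $\lambda\in(0,L]$. The captain divides the pulls evenly among $m=\lceil\lambda M/L\rceil$ players, itself included. The others return their reward sums for each arm. Batches run one after another and always use fresh samples.

A batch lasts $\lceil W/m\rceil$ rounds and uses at most $4(m-1)$ messages. Calling $W/\lambda$ its \emph{load}, we have
\begin{align}
\text{messages}&\le4\lambda M/L,\label{eq:msg}\\
M\cdot\text{duration}&\le L\cdot\text{load}+M.\label{eq:time}
\end{align}

The elimination step $\Elim(\cS,u,\lambda)$ is a batch of intensity $\lambda$ that pulls each arm of $\cS$ exactly $180L4^u$ times. It returns the arms whose empirical mean is within $2\eps_u/3$ of the largest.

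The \emph{chain} is the sequence of sets given by $\cA_0=\{1,\dots,N\}$ and $\cA_u=\Elim(\cA_{u-1},u,\cdot)$ for $1\le u\le\bar r$. Its steps are executed only after alarms. The intensity affects the cost of a step but not the law of its output.

\subsection{The Buying Decision}

An audit at level $r$ compares a set of \emph{challengers} with a \emph{reference} arm $b$ from the menu. It starts with all arms on a \emph{watch list} as challengers. The watch list initially contains every arm.

A \emph{test} with size $n$ and threshold $\theta$ is a batch that pulls each challenger $n$ times and, separately, pulls $b$ $n$ times. A challenger is discarded from the current audit if its empirical mean minus that of $b$ is below $\theta$. The audit \emph{passes} as soon as no challenger remains. It has two parts.

\emph{Screening.} For $j=r,r-1,\dots,1$, run a test with size $4^{r-j}$, threshold $-3^j\eps_r$ and intensity $(4/5)^j$.

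\emph{Confirmation.} For $s=0,1,\dots$, let $\cV_s$ be the set of remaining challengers and put
\[
\lambda_s=8^s|\cV_s|/|\cV_0|.
\]
If $\lambda_0+\dots+\lambda_s>L$ or $4^s>8L$, stop and raise an \emph{alarm}. Otherwise run a test with size $4^{r+s}$, threshold $3\eps_r$ and intensity $\lambda_s$.

A discarded arm returns in the next audit, so we need a rule that removes bad arms permanently. Pair the $i$th pull of a challenger in a test with the $i$th pull of the reference. Over all audits so far, let $c_k$ be the number of pairs of challenger $k$. Let $Z_k$ be the sum, over these pairs, of the reference reward minus the challenger reward. If $Z_k>5\sqrt{Lc_k}$ after a test, arm $k$ is \emph{struck} from the watch list and from the current audit.

\subsection{Choosing the Next Menu}

When a new menu is needed at level $r$, the captain looks ahead to finer levels on shrinking samples of $\cA_r$. Put $\cS_0=\cA_r$. For $j=1,2,\dots$, let $\cS_j'$ consist of the arms of $\cS_{j-1}$ that are among the first $\lfloor8^{-j}|\cA_r|\rfloor$ arms of $\cA_r$. If $\cS_j'$ is empty, return the first arm of $\cS_{j-1}$. Otherwise continue with
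\[
\cS_j=\Elim\big(\cS_j',\,r+j,\,L(4/5)^j\big).
\]
We call this procedure $\mathrm{Lookahead}(r)$. Algorithm~\ref{alg} gives the complete protocol. It is cut off at round $T$ if it has not finished by then.

\begin{algorithm}[t]
\caption{Audit-and-Buy}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\pi$ and send the initial menu $\cP_0$ to all players.
\FOR{$r=1$ to $\bar r$}
\IF{the menu has more than one arm}
\STATE \emph{Private step:} the captain alone computes $\cP_r=\Elim(\cP_{r-1},r,L/M)$. Let $b_r$ be its first arm.
\ELSE
\STATE Let $b_r$ be the arm in the menu.
\ENDIF
\STATE Run the level-$r$ audit with reference $b_r$.
\IF{the audit raises an alarm}
\STATE \emph{Catch-up:} in increasing order, compute each missing $\cA_u$ with $u\le r$, at intensity $L(4/5)^{r-u}$.
\IF{the menu is disjoint from $\cA_r$}
\STATE Send the new menu $\{\mathrm{Lookahead}(r)\}$ to all players.
\ENDIF
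\ENDIF
\ENDFOR
\STATE All players stay idle for the remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Regret and Message Analysis}
\label{sec:results}

\subsection{Pulling Regret and Buying Cost}

\begin{theorem}
\label{thm:regret}
Algorithm~\ref{alg} is $\rho_0$-efficient for an absolute constant $\rho_0$. Moreover, every player $p$ satisfies
\[
\E[R_p^{\mathrm{pull}}]\le\rho_0\big(H/M+\ln(NL)\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

\begin{theorem}
\label{thm:msg}
Let $D=\lceil\log_2(2/\max\{\Delta_{\min},1/T\})\rceil$ and
\[
Q=\min\{\log_2M,\ \log_2N,\ \sqrt D\}.
\]
Under Algorithm~\ref{alg}, $\E[\Msg]=O(MQ)$, and $\E[R_p^{\mathrm{buy}}]=O(BQ)$ for every player $p$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:msg}.
\end{proof}

\begin{remark}
Each term of $Q$ has its own source. A random surviving arm typically stays good until a constant fraction of the survivors are eliminated, which gives $\log N$. The initial menu typically contains one of the best $O(M)$ arms, which gives $\log M$. With $n$ survivors, the lookahead typically finds an arm that lasts for $\Omega(\log n)$ levels unless $n$ falls polynomially. Balancing $D/\log n$ against $\log n$ gives $\sqrt D$.
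\end{remark}

\begin{remark}
\label{rem:size}
Each message contains $O(N)$ numbers. Counting numbers instead of messages therefore gives $O(NMQ)$, which still improves on \cite{doe}. Also, if the pulls of a batch are listed by arm and split into consecutive pieces, the batch transmits $O(N+m)$ numbers. There are $O(L^2)$ batches, so the expected total is $O(MQ+NL^2)$ numbers. This is $O(MQ)$ when $M\ge NL^2$.
\end{remark}

\subsection{A Matching Lower Bound}

\begin{theorem}
\label{thm:lower}
For every $\rho\ge1$ there is $M_0(\rho)$ with the following property. If $M\ge M_0(\rho)$ and $T\ge(MN)^3$, then every $\rho$-efficient protocol has a Bernoulli instance on which
\[
\E[\Msg]=\Omega\big(M\min\{\log M,\log N,\sqrt{\log T}\}\big).
\]
If also $M\ge L^2$, the same bound holds for the number of purchases alone.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A condition $M\ge M_0(\rho)$ is necessary, since independent UCB1 players are $O(M)$-efficient and send nothing.

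\begin{theorem}
Let $\rho\ge\rho_0$, $M\ge M_0(\rho)$ and $T\ge(MN)^3$. The infimum, over $\rho$-efficient protocols, of the worst-case expected number of messages is
\[
\Theta\big(M\min\{\log M,\log N,\sqrt{\log T}\}\big).
\]
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:regret}--\ref{thm:lower} with $D=O(\log T)$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}

We have determined the number of messages that federated players need to match the gap-dependent regret of a centralized learner. The guarantees hold in expectation and assume a known horizon. The lower bound uses the regret guarantee on instances with several optimal arms, which UCB1 also provides. We have not determined the complexity when the guarantee is required only for a unique optimal arm. The number of purchases needed when sharing is free and $M<L^2$ also remains open. Finally, our players follow the protocol, as in \cite{ps}, and we make no claim about strategic deviations.

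\appendices

\section{Preliminaries}
\label{app:prelim}

For the upper bounds we let all $\bar r$ levels run to completion, even past round $T$. This only adds pulls and messages. We draw the samples of the chain in advance and reveal them when a catch-up needs them. The entire chain is then defined, and it is independent of $\pi$ and of all other samples.

\subsection{Accuracy}

An elimination step with parameter $u$ is \emph{accurate} if all its empirical means are within $\eps_u/6$ of the true means. Consider an accurate step on $\cS$, and let $g=\min_{k\in\cS}\Delta_k$. By the triangle inequality, a kept arm $a$ and a dropped arm $f$ satisfy
\begin{equation}
\Delta_a\le g+\eps_u,\quad \Delta_f>g+\eps_u/3,\quad\text{so}\quad \Delta_a\le3\Delta_f.
\label{eq:elim}
\end{equation}
In particular, the best arms of $\cS$ are kept.

A \emph{failure} is either an inaccurate step or a violation, for some arm $k$ at some time, of
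\begin{equation}
\Big|Z_k-\sum_{\text{pairs of }k}(\Delta_k-\Delta_b)\Big|\le5\sqrt{Lc_k},
\label{eq:tally}
\end{equation}
where $b$ is the reference of the pair. Under \eqref{eq:tally}, an optimal arm is never struck.

The elimination steps use $O(NL^2)$ empirical means. By Hoeffding's inequality \cite{hoeffding}, each is inaccurate with probability at most $2e^{-10L}$. By its martingale form, \eqref{eq:tally} fails for a given $k$ and a given value of $c_k$ with probability at most $2e^{-12L}$. Lemma~\ref{lem:audit}(a) below gives $c_k=O(LT^2)$. A failure therefore has probability $O(T^{-7})$.

From now until Appendix~\ref{app:lower}, we condition on the samples of the chain and assume that its steps are accurate. The sets $\cA_r$ are thus fixed, and
\begin{equation}
k\in\cA_r\Rightarrow\Delta_k\le\eps_r,\qquad
k\notin\cA_r\Rightarrow\Delta_k>\eps_r/3.
\label{eq:chain}
\end{equation}

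Let $I_r$ indicate that no failure occurs before the audit of level $r$. Let $g_r$ be the smallest gap in the menu during level $r$. We use $I_{\bar r+1}$ and $g_{\bar r+1}$ for their values at the end. By \eqref{eq:elim}, if $I_r=1$ then
\begin{equation}
g_r\le\Delta_{b_r}\le g_r+\eps_r.
\label{eq:ref}
\end{equation}

\begin{lemma}
\label{lem:look}
Suppose that all steps of $\mathrm{Lookahead}(r)$ are accurate and that it returns $a$. Let $f\in\cA_r$.
\begin{enumerate}
\item[(a)] If $f$ equals or precedes $a$, then $\Delta_a\le3\Delta_f$.
\item[(b)] If $j\ge1$ and $f$ is among the first $\lfloor8^{-j}|\cA_r|\rfloor$ arms of $\cA_r$, then $\Delta_a\le\max\{3\Delta_f,\Delta_f+\eps_{r+j}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The arm $a$ is kept by every executed step, and it is the first arm of the final set. If $f$ precedes $a$, then $f$ lies in every prefix that contains $a$. So some step must have dropped $f$, and \eqref{eq:elim} gives (a). In (b), either one of the first $j$ steps drops $f$, or step $j$ is executed with $f\in\cS_j'$. In both cases \eqref{eq:elim} gives the bound.
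\end{proof}

\subsection{One Audit}

Let $\beta=\log_3(16/5)$, so that $1<\beta<1.1$.

\begin{lemma}
\label{lem:audit}
Consider an audit at level $r$ with reference $b$, and write $\eps=\eps_r$. The following hold conditionally on $\pi$ and the past.
\begin{enumerate}
\item[(a)] The intensities of its tests sum to at most $L+4$. Their sizes sum to at most $11L4^r$.
\item[(b)] If $\Delta_b\le2\eps$, the expected sum of the intensities is $O(1)$, and an alarm has probability $O(1/L)$.
\item[(c)] If $\Delta_b\ge6\eps$, a given optimal arm is discarded by a test with probability at most $C(\eps/\Delta_b)^4$.
\item[(d)] The expected total load is at most
\[
C4^r\sum_k\min\Big\{1,\Big(\frac{\eps+\Delta_b}{\Delta_k}\Big)^{\beta}\Big\},
\]
where the minimum is $1$ if $\Delta_k=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a test of size $n$, the empirical difference for challenger $k$ has mean $\Delta_b-\Delta_k$. By Hoeffding's inequality, it deviates by $y$ or more in a given direction with probability at most $e^{-ny^2}$. We never need independence between challengers.

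(a) This follows from the stopping rule and geometric summation.

(b) Set $\lambda_s=0$ if confirmation stage $s$ is not reached. A challenger survives stage $s$ with probability at most $\exp(-4^s)$. Hence $\lambda_0\le1$ and $\E[\lambda_s]\le8^s\exp(-4^{s-1})$ for $s\ge1$. These bounds have a finite sum. By Markov's inequality, the first alarm condition has probability $O(1/L)$. The second requires some challenger to survive a stage $s$ with $4^s>2L$. This has probability at most $Ne^{-2L}\le1/L$.

(c) Put $x=\Delta_b/\eps$. The probability is at most
\[
\sum_{j\ge1}e^{-4^{-j}(x+3^j)^2}+\sum_{s\ge0}e^{-4^sx^2/4}.
\]
We have $(x+3^j)^2\ge x^{1/2}3^{3j/2}\ge5^j\sqrt x$. Since $e^{-y}\le Cy^{-8}$, both sums are $O(x^{-4})$.

(d) Let $\cV^{(j)}$ be the challengers entering screening stage $j$, and put $\cV^{(0)}=\cV_0$. The reference at most doubles the number of pulls in a test. So screening stage $j$ has load at most $2\cdot4^r(5/16)^j|\cV^{(j)}|$. Confirmation stage $s$ has load at most $2\cdot4^r2^{-s}|\cV_0|$. The expected total is thus at most $4^{r+1}\sum_kv_k$, where
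\[
v_k=\sum_{j=0}^r(5/16)^j\,\PP(k\in\cV^{(j)})\le2.
\]
This suffices if $\Delta_k\le2\Delta_b$. Otherwise put $d=\Delta_k/\eps$, so that $d\le2^r$ and $\Delta_b-\Delta_k\le-d\eps/2$. The terms with $3^{j+1}>d/4$ sum to $O(d^{-\beta})$. If $3^{j+1}\le d/4$, then $j<r$, and surviving stage $j+1$ requires a deviation of at least $d\eps/4$. In that case
\[
\PP(k\in\cV^{(j)})\le e^{-4^{-j}d^2/64}\le64\cdot4^j/d^2.
\]
These terms sum to $O(d^{\log_3(5/4)-2})=O(d^{-\beta})$. Hence $v_k\le C\min\{1,d^{-\beta}\}$.
\end{proof}

\subsection{The Gap of the Menu}

For $\Delta_k>0$, define $\psi_r(k)=\min\{1,(\eps_r/\Delta_k)^4\}$. Put
\[
h_r=L4^r\sum_{k:\Delta_k>0}\Delta_k\psi_r(k).
\]
Summing geometric series on either side of $\eps_r=\Delta_k$ gives
\begin{equation}
\sum_{r\ge1}h_r\le3H.
\label{eq:h}
\end{equation}

\begin{lemma}
\label{lem:tail}
For $1\le r\le\bar r+1$ and $x>0$,
\[
\PP(I_r=1,\ g_r\ge x\mid\pi)\le C(\eps_r/x)^4.
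\]
Consequently, for $1\le v\le3$ and $\Delta_k>0$,
\begin{align}
\E[I_r(g_r+\eps_r)^v]&\le C\eps_r^v,\label{eq:mom}\\
\PP(I_r=1,\ g_r\ge\Delta_k-2\eps_r\mid\pi)&\le C\psi_r(k).\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
We may assume $x>12\eps_r$. Since $g_1\le1$, we may also assume $r\ge2$. After an alarm at level $r-1$ the menu meets $\cA_{r-1}$, so $g_r\le\eps_{r-1}<x$. The event therefore requires that the audit at level $r-1$ passed, with a reference of gap at least $x>6\eps_{r-1}$. When $I_r=1$, a fixed optimal arm was not struck, so a test of that audit discarded it. Now apply Lemma~\ref{lem:audit}(c).

Integrating the tail gives \eqref{eq:mom}. Inequality \eqref{eq:tail} is trivial if $\Delta_k\le4\eps_r$. Otherwise take $x=\Delta_k/2$.
\end{proof}

Optimal arms slow down an audit but add nothing to $H$. The next lemma shows that the random order compensates for this.

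\begin{lemma}
\label{lem:fair}
For $1\le r\le\bar r$, we have $L4^r|\cA_r|\,\E[I_rg_r]\le Ch_r$.
\end{lemma}
\begin{proof}
Let $f$ be the first arm of $\cA_r$ and suppose $I_r=1$. We claim that either $g_r\le3\Delta_f$, or some arm $k$ with $\Delta_k=g_r$ strictly precedes all of $\cA_r$. The initial menu is a prefix of $\pi$, so it either contains $f$ or lies entirely before $f$. A later menu was chosen at some level $u<r$. Since $f\in\cA_u$, the claim then follows from Lemma~\ref{lem:look}(a).

The arm $f$ is uniform on $\cA_r$. A given arm precedes all of $\cA_r$ with probability at most $1/|\cA_r|$, and this event depends only on $\pi$. By \eqref{eq:tail},
\[
|\cA_r|\,\E[I_rg_r]\le3\sum_{k\in\cA_r}\Delta_k+C\sum_{k:\Delta_k>0}\Delta_k\psi_r(k).
\]
Finally, $\psi_r(k)=1$ for the sub-optimal arms of $\cA_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

The regret up to round $T$ is at most $MT\le T^2$, so failures contribute $O(1)$. We may therefore multiply any cost at level $r$ by $I_r$.

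\emph{Step 1: idle pulls.} Charge $2g_r$ for each idle pull at level $r$. This covers every idle pull except those of arms $k\in\cP_0$ with $\Delta_k>2g_1$. Such arms exist only if $N>M$, and then $\PP(k\in\cP_0)\le2/M$. In $T$ steps, UCB1 pulls an arm of relative gap $y$ at most $8\ln T/y^2+5$ times in expectation \cite{auer}. Here $y=\Delta_k-g_1\ge\Delta_k/2$. Summed over the $M$ players, the uncovered pulls cost $O(H)$. By \eqref{eq:mom}, the charges after the last level have expectation at most $CMT\eps_{\bar r}=O(M)$.

\emph{Step 2: private steps.} The private step at level $r$ lasts $180L4^r|\cP_{r-1}|$ rounds. Every arm in $\cP_{r-1}$ has gap at least $g_r$. So the pulls of the step and the idle charges during it total at most
\[
CML4^r\sum_{k\in\cP_{r-1}}\Delta_k.
\]
If $k\in\cP_{r-1}$ and $I_r=1$, then $k\in\cP_0$ and $g_r\ge\Delta_k-2\eps_r$. By \eqref{eq:tail}, this has probability at most $C\psi_r(k)/M$. The expected cost is $O(h_r)$.

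\emph{Step 3: the remaining idle charges.} We bound the load of the other batches at level $r$. The lookahead has load at most $180\cdot4^r|\cA_r|\sum_{j\ge1}(5/8)^j$. The catch-up has load at most
\[
180\cdot4^r\sum_{u=1}^r(5/16)^{r-u}|\cA_{u-1}|.
\]
An arm $k\in\cA_{u-1}$ satisfies $3^{r-u}\ge2^{r-u}\ge\Delta_k/(2\eps_r)$. It therefore contributes at most $C\min\{1,(\eps_r/\Delta_k)^\beta\}$ to the last sum. Combine these bounds with Lemma~\ref{lem:audit}(d) and \eqref{eq:ref}. Given the history before the audit, with $I_r=1$, the expected total load is at most
\[
C4^r\Big(|\cA_r|+\sum_{k\notin\cA_r}\Big(\frac{g_r+\eps_r}{\Delta_k}\Big)^\beta\Big).
\]
There are $O(r+\ln(NL))$ batches at level $r$. By \eqref{eq:time}, \eqref{eq:mom} and Lemma~\ref{lem:fair}, the expected idle charges during them are at most
\[
Ch_r+CL\sum_{k\notin\cA_r}\frac{\eps_r^{\beta-1}}{\Delta_k^\beta}+CM\eps_r\big(r+\ln(NL)\big).
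\]
By \eqref{eq:chain}, arm $k$ enters the middle term only when $\eps_r<3\Delta_k$. Since $\beta>1$, that term sums over $r$ to $O(H)$. The last term sums to $O(M\ln(NL))$.

\emph{Step 4: chain, lookahead and reference pulls.} Step $u$ of the chain is executed at most once and pulls only arms of gap at most $2\eps_u$. It costs $O(h_u)$.

An arm of $\cA_r$ belongs to the prefix used in lookahead step $j$ with probability at most $8^{-j}$. The lookahead at level $r$ thus has expected cost at most
\[
\sum_{j\ge1}180L4^{r+j}8^{-j}\sum_{k\in\cA_r}\Delta_k=O(h_r).
\]
The reference pulls at level $r$ cost at most $11L4^r\Delta_{b_r}$. By \eqref{eq:ref} and \eqref{eq:tail}, $\PP(I_r=1,\ b_r=k)\le C\psi_r(k)$. Their expected cost is also $O(h_r)$.

\emph{Step 5: challenger pulls.} Fix $k$ with $\Delta_k>0$ and suppose there is no failure. Let $c$ be the value of $c_k$ just before the last test in which $k$ is a challenger. Arm $k$ had not been struck at that time. By \eqref{eq:tally} and Lemma~\ref{lem:audit}(a),
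\[
c\Delta_k\le10\sqrt{Lc}+c\Delta_k/2+Y_k,
\]
where
\[
Y_k=\sum_{r=1}^{\bar r}11L4^rI_r\Delta_{b_r}\mathbf 1\{\Delta_{b_r}>\Delta_k/2\}.
\]
Since $10\sqrt{Lc}\le c\Delta_k/4+100L/\Delta_k$, we get $c\Delta_k\le400L/\Delta_k+4Y_k$. By \eqref{eq:ref}, and \eqref{eq:mom} with $v=1$ and $v=3$,
\[
\E[Y_k]\le CL\sum_r4^r\min\{\eps_r,\eps_r^3/\Delta_k^2\}\le CL/\Delta_k.
\]
Within an audit, the test sizes start at $1$ and grow by a factor of $4$. So the last test adds at most $4c+1$ pulls. The challenger pulls of $k$ therefore have expected cost $O(L/\Delta_k)$.

Adding the five steps and using \eqref{eq:h} gives the group bound. By the random relabeling, all players have the same expected regret. \hfill$\square$

\section{Proof of Theorem~\ref{thm:msg}}
\label{app:msg}

Let $J$ be the number of menu changes. The start of the algorithm costs $O(M)$ messages, and private steps cost none. By \eqref{eq:msg} and Lemma~\ref{lem:audit}(a), every level costs $O(M)$ messages. Failures thus contribute $O(1)$ to both $\E[\Msg]$ and $\E[J]$.

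\emph{Step 1: reduction to menu changes.} Choose a constant $x_0\ge6$ such that the bound in Lemma~\ref{lem:audit}(c) is at most $1/2$ when $\Delta_b\ge x_0\eps$. Divide the levels with $I_r=1$ into three classes.

If $g_r\le\eps_r$, then Lemma~\ref{lem:audit}(b) applies by \eqref{eq:ref}. The level costs $O(M/L)$ expected messages, including those caused by an alarm. Since $\bar r=O(L)$, these levels cost $O(M)$ in total.

Each menu is in use for $O(1)$ levels with $\eps_r<g_r<x_0\eps_r$.

If $g_r\ge x_0\eps_r$, then with conditional probability at least $1/2$ the audit produces an alarm or the first failure. An alarm changes the menu, because the menu is disjoint from $\cA_r$. The expected number of these levels is therefore at most $2(\E[J]+1)$.

Hence $\E[\Msg]=O(M(1+\E[J]))$. It remains to show that $\E[J]=O(Q)$.

\emph{Step 2: blocks.} Suppose there is no failure. Let the menu change at levels $r_1<\dots<r_J$, to the arms $a_1,\dots,a_J$. For $i<J$ we have $a_i\in\cA_{r_i}\setminus\cA_{r_{i+1}}$, so
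\begin{equation}
\eps_{r_{i+1}}/3<\Delta_{a_i}\le\eps_{r_i}.
\label{eq:ai}
\end{equation}
In particular $\Delta_{\min}\le\eps_{r_i}$. Together with $r_i\le\bar r$, this gives $r_i\le D$ for $i<J$.

For $i=1,6,11,\dots$ with $i+5\le J$, call the interval $(r_i,r_{i+5}]$ a \emph{block}. It suffices to bound the expected number of blocks. Note that
\begin{equation}
\eps_{r_{i+5}}\le\eps_{r_{i+1}}/16.
\label{eq:five}
\end{equation}

Call level $r$ a \emph{turnover} if the first arm of $\cA_{r-1}$ is not in $\cA_r$. This has probability
\[
1-\frac{|\cA_r|}{|\cA_{r-1}|}\le\ln\frac{|\cA_{r-1}|}{|\cA_r|}.
\]
Telescoping gives, for $y\ge1$,
\begin{equation}
\E\big[\#\{\text{turnovers }r:\ |\cA_{r-1}|\le y\}\big]\le\ln y.
\label{eq:turn}
\end{equation}
By Lemma~\ref{lem:look}(a) and \eqref{eq:ai}, the first arm of $\cA_{r_i}$ has gap above $\eps_{r_{i+1}}/9$. By \eqref{eq:five} it is not in $\cA_{r_{i+5}}$. So every block contains a turnover.

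\emph{Step 3: the bounds $\log N$ and $\log M$.} Taking $y=N$ in \eqref{eq:turn} gives $\E[J]=O(\log N)$.

For a turnover $r$ inside a block, $\cA_{r-1}\subseteq\cA_{r_1}$ is disjoint from $\cP_0$. A fixed set of $n$ arms is disjoint from $\cP_0$ with probability at most $e^{-n/M}$. A turnover requires $\cA_r\ne\cA_{r-1}$, and such levels have distinct sizes $|\cA_{r-1}|$. Splitting at size $M^2$, the expected number of blocks is at most
\[
\ln(M^2)+\sum_{n>M^2}e^{-n/M}\le2\ln M+1.
\]

\emph{Step 4: the bound $\sqrt D$.} Define the nonincreasing sequence
\[
j_r=\min\big\{D,\ \lfloor\log_{64}|\cA_r|\rfloor\big\}.
\]
A block with $j_{r_i}<\sqrt D$ has $|\cA_{r_i}|<64^{\sqrt D+1}$. By \eqref{eq:turn}, the expected number of such blocks is $O(\sqrt D)$.

Consider a level $r\le D$ with $j_r\ge\sqrt D$. Call it \emph{unlucky} if the first $\lfloor8^{-j_r}|\cA_r|\rfloor$ arms of $\cA_r$ include none of its $32^{j_r}$ best arms, with ties broken by arm index. The prefix holds at least a fraction $8^{-j_r}/2$ of $\cA_r$. So this event has probability at most $\exp(-4^{j_r}/2)$. The expected number of unlucky levels is at most $D\exp(-4^{\sqrt D}/2)=O(1)$.

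There remain the blocks for which $j=j_{r_i}\ge\sqrt D$ and $r_i$ is not unlucky. We consider two cases.

\emph{Case 1: $r_{i+1}-r_i\ge j-2$.} Then $r_{i+1}-r_i\ge\max\{1,\sqrt D-2\}\ge\sqrt D/3$. Since $r_{i+1}\le D$, there are at most $3\sqrt D$ such blocks.

\emph{Case 2: $r_{i+1}-r_i\le j-3$.} Then $\eps_{r_i+j}\le\eps_{r_{i+1}}/8$. By Lemma~\ref{lem:look}(b) and \eqref{eq:ai}, every arm in the prefix has gap above
\[
\min\{1/9,\ 1/3-1/8\}\,\eps_{r_{i+1}}>\eps_{r_{i+5}}.
\]
The prefix contains one of the $32^j$ best arms of $\cA_{r_i}$, and every arm of $\cA_{r_{i+5}}$ is strictly better than that one. Hence $|\cA_{r_{i+5}}|<32^j$ and $j_{r_{i+5}}\le5j/6$. Since $1\le j\le D$, there are $O(\log(2D))$ such blocks.

Thus $\E[J]=O(\sqrt D)$, and so $\E[J]=O(Q)$. The bound on individual buying cost follows from the random relabeling. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
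\label{app:lower}

We build an instance one scale at a time. Each scale forces a constant fraction of the players to communicate in its own time window.

We use Pinsker's inequality, data processing, and the divergence decomposition for bandit histories \cite[Chs.~14--15]{ls}. The last says that the divergence between two laws of a history is the expected sum of the divergences of the arms pulled. For Bernoulli laws,
\begin{align}
\mathrm{kl}(x,y)&\le\tfrac{16}{3}(x-y)^2\quad\text{if }y\in[\tfrac14,\tfrac34],\label{eq:kl1}\\
\mathrm{kl}(x,y)&\ge x\ln(1/y)-\ln2.\label{eq:kl2}
\end{align}

\subsection{The Instances}

Put
\[
q=\big\lfloor\min\{\log_2N,\ \tfrac14\log_2M,\ \tfrac14\sqrt L\}\big\rfloor,\quad
\gamma=\lfloor T^{1/(3q)}\rfloor.
\]
Since $L\ge\ln M$ and $L/q\ge4\sqrt L$, a large $M_0$ ensures $q\ge1$, $\gamma\ge4$ and
\begin{equation}
\ln(\gamma-1)\ge L/(4q).
\label{eq:gamma}
\end{equation}
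Define
\[
t_j=MN^2\gamma^j,\qquad d_j=10^{-3}(Mt_{j-1})^{-1/2}.
\]
Then $t_q\le T$, $d_1=10^{-3}/(MN)$ and $d_{j+1}\le d_j/2$. For $1\le j\le q$, \emph{window $j$} consists of rounds $t_{j-1}+1,\dots,t_j$, including the messages at the start of those rounds.

Label $2^q$ of the arms by $x\in\{0,1\}^q$. For $\sigma\in\{-1,+1\}^j$ with $1\le j\le q$, let $\nu_\sigma$ be the Bernoulli instance with
\[
\mu_x=\frac12+\sum_{i\le j}\sigma_id_ix_i
\]
and mean $0$ on the unlabeled arms. Labeled means lie in $[1/4,3/4]$. All positive gaps are at least $d_j$, and unlabeled arms have gap at least $1/2$. Thus $H\le2^qL/d_j+2NL$. Also $M\ln(NL)\le2ML$. A $\rho$-efficient protocol therefore satisfies
\begin{equation}
\E_{\nu_\sigma}[R_{\mathrm{group}}^{\mathrm{pull}}]\le2\rho\,2^qL/d_j.
\label{eq:budget}
\end{equation}

Let $F_j$ be the seed together with the entire history through round $t_j$. If two sign strings share their first $j$ entries, the means of their instances differ by at most $4d_{j+1}$. By \eqref{eq:kl1}, the corresponding laws of $F_j$ have divergence at most $86Mt_jd_{j+1}^2=86\cdot10^{-6}$. Their total variation distance thus satisfies
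\begin{equation}
\mathrm{TV}\le1/128.
\label{eq:tv}
\end{equation}

\subsection{One Window}

A player is \emph{in contact} in a window if it sends or receives a message there. Let $X_j$ be the fraction of players in contact in window $j$.

\begin{lemma}
\label{lem:window}
Let $M_0$ be large enough. For every $1\le j\le q$ and $\sigma\in\{-1,+1\}^{j-1}$, at least one of the instances $\nu_+=\nu_{(\sigma,+1)}$ and $\nu_-=\nu_{(\sigma,-1)}$ has $\E[X_j]\ge1/64$. If $M\ge L^2$, this remains true when only received messages count as contact.
\end{lemma}
\begin{proof}
Suppose not. Write $\PP_\pm$ for probabilities under $\nu_\pm$, and put
\[
d=d_j,\qquad z=8\rho\,2^qL/M,\qquad w=16z/d^2.
\]
Under each instance, fewer than $M/4$ players are in contact with probability above $1/16$. By \eqref{eq:budget}, fewer than $M/4$ have expected regret above $z/d$. Fix a player $p$ outside these four sets.

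Call an arm \emph{marked} if it is labeled and $x_j=1$. The two instances differ only on marked arms. Under $\nu_-$ every marked arm has gap at least $d$. Under $\nu_+$ every unmarked arm does.

Starting from $F=F_{j-1}$, consider a \emph{cut run} of window $j$. In it, $p$ receives no messages, and the rest of the system receives none from $p$. Define two events in the cut run:
\begin{itemize}
\item $U$: player $p$ sends nothing and pulls marked arms at most $w$ times;
\item $V$: the server sends nothing to $p$.
\end{itemize}
Given $F$, these events depend on disjoint sets of rewards, so they are independent. The real and cut runs agree until one side first sends a message to the other. In particular, they agree on $U\cap V$, and also whenever $p$ is not in contact in the real run.

By Markov's inequality, under $\nu_-$ the real player $p$ pulls marked arms more than $w$ times with probability at most $1/16$. Therefore $\PP_-(U)\ge7/8$. Also $\PP_+(V)\ge15/16$.

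Call a value of $F$ \emph{good} if $\PP_-(U\mid F)\ge1/2$ and $\PP_+(V\mid F)\ge1/2$. Markov's inequality and \eqref{eq:tv} give
\[
\PP_+(F\text{ is good})\ge1-\tfrac14-\tfrac1{128}-\tfrac18\ge\tfrac12.
\]

Fix $F$. Stop the cut run of $p$ just before marked pull number $\lfloor w\rfloor+1$, or at the end of the window if that comes first. The stopped run determines $U$. By \eqref{eq:kl1}, its laws under $\nu_-$ and $\nu_+$ have divergence at most $22wd^2=352z$. For good $F$, data processing and \eqref{eq:kl2} give $\PP_+(U\mid F)\ge e^{-704z}/4$. Conditional independence now yields $\PP_+(U\cap V)\ge e^{-704z}/16$.

Let $G$ be the event that the real player $p$ pulls marked arms at most $w$ times in the window. We have shown that
\begin{equation}
\PP_+(G)\ge e^{-704z}/16.
\label{eq:stuck}
\end{equation}
On $G$, the regret of $p$ under $\nu_+$ is at least $d(t_j-t_{j-1}-w)$. Its expected regret is at most $z/d$. Hence
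\[
\frac{\gamma-1}{10^6M}=(t_j-t_{j-1})d^2\le32ze^{704z}.
\]
Take logarithms and use \eqref{eq:gamma} and $2^q\le M^{1/4}$. After multiplying by $q/L$, we obtain
\[
\frac14\le\frac{q^2\ln2}{L}+\frac{q\ln(C\rho L)}{L}+C\rho\,qM^{-3/4}.
\]
The first term is below $1/16$. Since $q\le\sqrt L$, $q\le\log_2M$ and $L\ge\ln M$, the other two tend to zero as $M\to\infty$, uniformly in $N$ and $T$. This is a contradiction for $M\ge M_0(\rho)$.

Now suppose that $M\ge L^2$ and only received messages count. Choose $p$ in the same way. Let $U'$ be the event that $p$ pulls marked arms at most $w$ times in the cut run, whatever it sends. If the real player $p$ receives nothing, its pulls agree with those of the cut run. So $\PP_-(U')\ge7/8$.

We now have $z\le8\rho M^{-1/4}$. By \eqref{eq:tv} and Pinsker's inequality for the stopped run,
\[
\PP_+(U')\ge\tfrac78-\tfrac1{128}-\sqrt{176z}\ge\tfrac34
\]
when $M_0$ is large. Hence $\PP_+(G)\ge3/4-1/16$. This implies \eqref{eq:stuck}, and the same contradiction follows.
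\end{proof}

\subsection{Combining the Windows}

Use Lemma~\ref{lem:window} to choose $\sigma_1,\dots,\sigma_q$ in turn, so that $\E[X_j]\ge1/64$ under $\nu_{(\sigma_1,\dots,\sigma_j)}$. The variable $X_j\in[0,1]$ is a function of $F_j$. By \eqref{eq:tv}, the single instance $\nu_{(\sigma_1,\dots,\sigma_q)}$ has $\E[X_j]\ge1/128$ for every $j$.

The windows are disjoint, and each message involves one player. On this instance, therefore,
\[
\E[\Msg]\ge Mq/128.
\]
If $M\ge L^2$, the second part of the lemma gives the same bound for purchases. Finally, $q=\Omega(\min\{\log M,\log N,\sqrt{\log T}\})$. \hfill$\square$

\end{document}
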